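# Sensitivity Analysis of Traffic Equilibria Without Strong Regularity

Claude

*Autonomous unpublished manuscript*

We characterize the existence of directional derivatives of elastic demand traffic equilibria in cases where the linearized sensitivity problem has many solutions. Suppose that the data are monotone, that the demands are positive, and that each link left undetermined by the linearization has a separable cost of finite order, such as a strictly increasing analytic cost. Then the derivative exists if and only if a finite sequence of flow problems is solvable, and the last problem delivers it. For BPR costs with positive, smoothly parameterized coefficients, it exists in every direction and on every link, used or not, and the gradient exists exactly when a linear system is solvable. For possibly nonseparable and nonmonotone $C^p$ data satisfying a Hölder error bound of order $p$, the derivative exists unless the difference quotients tend to infinity. For $p\ge2$, this smoothness requirement is sharp. Finally, for inelastic demands and separable $C^1$ costs whose slopes are positive at positive flows, link flows are $C^1$ on every open set of demand parameters on which the least-cost routes do not change. This answers a question of Cominetti, Dose, and Scarsini.

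*Key words:* traffic equilibrium; sensitivity analysis; directional derivative; BPR function; degeneracy; lexicographic optimization

## Introduction

Methods for toll setting, network design, and origin-destination (OD) matrix estimation need the rate at which an equilibrium responds to its data. That rate is usually obtained from a linearized equilibrium problem. Patriksson (2004, Theorems 5 and 10) bases both the directional derivative and the gradient on strong regularity, which requires the linearized problem to have exactly one solution for every perturbation.

This requirement can fail in the most common traffic model. The Bureau of Public Roads (BPR) cost $a+bv^4$ has slope zero at zero flow, so the linearization cannot tell how new traffic divides among unused links. Patriksson (2004, Remark 9 and §7) therefore restricts attention to links with positive flow, and suggests that the derivative may fail to exist on the others.

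We give a necessary and sufficient condition for the derivative to exist that does not presuppose strong regularity, Lipschitz continuity, or uniqueness in the linearized problem. Our main result, Theorem 6, covers monotone models with positive demands in which the undetermined links have separable costs of finite order. The linearized problem becomes the first in a finite sequence. Each later problem minimizes a separable convex function over the solutions of its predecessor. Either the sequence ends in a single point, which is the derivative, or some problem has no solution and the difference quotients tend to infinity. For BPR costs with positive coefficients, the second alternative never occurs (Theorem 8).

Section 1 states the model, and §2 reviews earlier analyses. Section 3 proves the results just described, together with a less explicit characterization that needs neither separability nor monotonicity. Section 4 treats the gradient and its continuity. Section 5 gives examples that mark the limits of the results, and §6 concludes.

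## 1. The Wardrop Conditions in Aggregated Form

Let $\mathcal L$, $\mathcal C$, and $\mathcal R$ be finite sets of links, OD pairs, and routes, with at least one route for each OD pair. Let $\Lambda$ be the link-route incidence matrix and $\Gamma$ the route-OD pair incidence matrix. Given a parameter $\rho\in\mathbb R^m$, the link costs are $t(\rho,v)$ and the demands are $g(\rho,\pi)$. Route flows $h$, link flows $v$, demands $d$, and OD costs $\pi$ are in equilibrium if

$$0\le h\perp \Lambda^{\mathrm T}t(\rho,v)-\Gamma\pi\ge0,\qquad v=\Lambda h,\qquad d=\Gamma^{\mathrm T}h=g(\rho,\pi).\tag{1}$$

Demand is inelastic when $g$ does not depend on $\pi$. We use no graph structure, so connector links of identically zero cost may be removed beforehand by deleting their rows from $\Lambda$.

Since route flows are rarely unique, we work with $x=(v,d,\pi)$ and put

$$C:=\{(\Lambda h,\Gamma^{\mathrm T}h)\mid h\ge0\}\times\mathbb R^{|\mathcal C|},\qquad f(\rho,x):=\big(t(\rho,v),\,-\pi,\,d-g(\rho,\pi)\big).$$

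The set $C$ is a polyhedral cone. With $N_C$ denoting its normal cone, (1) holds for some $h$ exactly when

$$-f(\rho,x)\in N_C(x).\tag{2}$$

Let $S(\rho)$ be the solution set of (2), and fix $x^*=(v^*,d^*,\pi^*)\in S(\rho^*)$. Throughout, $t$ and $g$ are $C^1$ near the reference point, the costs being extended to negative flows in any convenient way. A star denotes evaluation at that point, and derivatives are taken there. We write $J:=\nabla_vt$ and $G:=\nabla_\pi g$. A link is *used* if $v_l^*>0$ and *unused* otherwise.

**Assumption A (Monotone Data, Positive Demands).** *For $\rho$ near $\rho^*$, the mappings $t(\rho,\cdot)$ and $-g(\rho,\cdot)$ are continuous and monotone on $\mathbb R^{|\mathcal L|}_+$ and $\mathbb R^{|\mathcal C|}$, respectively. Moreover, $d^*>0$.*

Under this assumption $f(\rho,\cdot)$ is monotone on $C$, and $J$ and $-G$ are positive semidefinite, though possibly asymmetric.

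We use three standard facts about variational inequalities (see Facchinei and Pang 2003, Chapter 2):

- A continuous problem over a nonempty compact convex set has a solution.
- A continuous monotone problem over a closed convex set has a closed convex solution set.
- If the feasible set is intersected with a cube or ball, a solution interior to that cube or ball also solves the original problem.

## 2. An Overview of First-Order Sensitivity Analysis

### 2.1. The Linearized Problem

For sets $Q_n$, we write $Q_n\to y$ if they are eventually nonempty and $\sup_{w\in Q_n}\|w-y\|\to0$.

**Definition 1 (Directional Derivative).** Given a direction $\rho'$, put $Q(s):=(S(\rho^*+s\rho')-x^*)/s$. The mapping $S$ has the *directional derivative* $x'$ if $Q(s)\to x'$ as $s\downarrow0$. The quotients *blow up* if $\inf_{y\in Q(s)}\|y\|\to\infty$, where $\inf\varnothing=\infty$.

Let $T$ be the tangent cone to $C$ at $x^*$, and let $K:=T\cap (f^*)^\perp$ be the critical cone. If $h^*$ is any route flow generating $(v^*,d^*)$, then $K$ consists of the vectors $(\Lambda h',\Gamma^{\mathrm T}h',\pi')$ such that $h'_r\ge0$ when $h^*_r=0$, and $h'_r=0$ when the cost of route $r$ exceeds its OD cost. In particular, every $x'=(v',d',\pi')\in K$ satisfies

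$$(t^*)^{\mathrm T}v'=(\pi^*)^{\mathrm T}d',\qquad v'_l\ge0\ \text{ on unused links}.\tag{3}$$

Put $f'(\rho',x'):=\nabla_\rho f\,\rho'+\nabla_xf\,x'$. The linearized problem has the solution set

$$X_1=X_1(\rho'):=\{x'\mid -f'(\rho',x')\in N_K(x')\}.\tag{4}$$

For $x'\in X_1$, the vector $f'(\rho',x')$ is orthogonal to $K\cap(-K)$. Hence

$$d'=\nabla_\rho g\,\rho'+G\pi',\qquad \pi'_k=\sum_{l\in r}(\nabla_\rho t\,\rho'+Jv')_l,\tag{5}$$

where $r$ is any route of OD pair $k$ with $h^*_r>0$. Under Assumption A, such a route exists for every $k$.

Let $u=(u_v,u_d,u_\pi)$ be the difference of two elements of $X_1$, and write $u_l$ for the components of $u_v$. Adding the two variational inequalities gives $u_v^{\mathrm T}Ju_v-u_\pi^{\mathrm T}Gu_\pi\le0$. Under Assumption A it follows that

$$u_v^{\mathrm T}Ju_v=0.\tag{6}$$

### 2.2. Previous Analyses

Tobin and Friesz (1988) derived gradient formulas under strict complementarity. Qiu and Magnanti (1989) and Patriksson and Rockafellar (2003) obtained directional derivatives under positive definiteness conditions. Patriksson (2004) replaced these conditions by strong regularity and applied the gradient criterion of Kyparisis (1990). Robinson (2006) found errors in the proof of Patriksson's Theorem 5; we do not rely on that theorem.

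Lu (2008) computed semiderivatives under joint cost and demand perturbations, again from a linear equilibrium problem. For separable models, Josefsson and Patriksson (2007) established directional differentiability of costs and demands, and observed that link flows may lack it. For general variational inequalities, Christof and Wachsmuth (2020, Theorem 2.13) show that cluster points of bounded difference quotients solve a linearized problem, and deduce convergence when that problem has at most one solution. These results do not identify the link flow derivative when (4) has several solutions.

Cominetti et al. (2024, Theorem 3.2) proved that link flows are $C^1$ along a demand curve on which the least-cost routes do not change, provided that all cost slopes are positive. They asked whether the slopes may vanish at zero flow, as BPR slopes do. Wang et al. (2026, Theorem 1) obtained a related smoothness result without positive slopes, but for the total travel cost.

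Several of our tools have earlier sources. Selection of a limit by a lower-order objective is the principle of viscosity methods (Attouch 1996), and Colini-Baldeschi et al. (2020) rescale costs near zero flow to study light traffic. Semialgebraic Lipschitz mappings are known to be directionally differentiable (see Bolte et al. 2009). For polynomial data with a unique equilibrium, the same reasoning already gives the alternative between convergence and blow-up, but it does not tell which case occurs or what the limit is.

## 3. Directional Differentiability of Degenerate Equilibria

### 3.1. The Higher-Order Sensitivity Problems

In §§3.1 and 3.2, Assumption A holds and $\rho'$ is fixed. Put $I_l:=\mathbb R$ for a used link and $I_l:=[0,\infty)$ for an unused link.

**Definition 2 (Order of a Link).** Link $l$ has *finite order* $p_l>0$ in the direction $\rho'$ if $t_l$ depends on $v$ only through $v_l$ and

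$$t_l(\rho^*+s\rho',v^*_l+sy)=\sum_{0\le\gamma<p_l}\tau_{l\gamma}s^\gamma+s^{p_l}\psi_l(y)+o(s^{p_l})\tag{7}$$

as $s\downarrow0$, uniformly for $y$ in bounded subsets of $I_l$. Here the exponents are real, only finitely many of the constants $\tau_{l\gamma}$ are nonzero, and $\psi_l$ is continuous and strictly increasing on $I_l$.

**Proposition 3 (Costs of Finite Order).** *A link with a separable cost has finite order in every direction in each of the following cases.*

(a) *The function $t_l$ is $C^p$, and $\partial^it_l/\partial v_l^i\ne0$ at the reference point for some $1\le i\le p$. The exponents are then integers not exceeding $p$. This covers every analytic cost that is strictly increasing in $v_l$.*

(b) *The cost has the BPR form*

$$t_l(\rho,v_l)=a_l(\rho)+b_l(\rho)v_l^{\beta_l},\qquad \beta_l\ge1,\quad a_l\in C^{\lceil\beta_l\rceil},\quad b_l\in C^1,\quad b_l(\rho^*)>0.\tag{8}$$

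**Proof.** (a) By Taylor's theorem, the left side of (7) equals $\sum_{j=0}^ps^jP_j(y)+o(s^p)$ for polynomials $P_j$. The coefficient of $y^i$ in $P_i$ is nonzero. Let $p_l$ be the first index for which $P_j$ is not constant, and put $\psi_l:=P_{p_l}$. Subtract the expansions at two points of $I_l$ and divide by $s^{p_l}$. Since $t_l$ is nondecreasing in $v_l$, the limit shows that $\psi_l$ is nondecreasing on $I_l$. Being a nonconstant polynomial, it is strictly increasing there.

(b) A used link has positive slope, so (a) applies with $p=1$. For an unused link, expand $a_l(\rho^*+s\rho')$ in $s$. This gives (7) with $p_l=\beta_l$ and $\psi_l(y)=b_l(\rho^*)y^{\beta_l}+\alpha$. Here $\alpha$ is the Taylor coefficient of $s^{\beta_l}$ if $\beta_l$ is an integer, and zero otherwise. □

Call a link *undetermined* if $v'_l$ takes more than one value on $X_1$, and let $\mathcal U$ be the set of such links. Suppose that they all have finite order. Put $\gamma_1:=1$, and let $\gamma_2<\dots<\gamma_q$ list the exponents greater than one, including the orders, that occur in (7) for $l\in\mathcal U$. If $\mathcal U$ is empty, then $q=1$. For $j=2,\dots,q$, define

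$$\Phi_j(x'):=\sum_{l\in\mathcal U:\ p_l=\gamma_j}\int_0^{v'_l}\psi_l(y)\,dy+\sum_{l\in\mathcal U:\ p_l>\gamma_j}\tau_{l\gamma_j}v'_l,\qquad X_j:=\operatorname*{argmin}_{x'\in X_{j-1}}\Phi_j(x').\tag{9}$$

Each $\Phi_j$ is convex and continuously differentiable on $T$. Each $X_j$ is convex, and possibly empty.

**Lemma 4 (Differences of Solutions).** *Every $l\in\mathcal U$ has $p_l>1$. If $u$ is the difference of two elements of $X_j$, then $u_d=0$, $u_\pi=0$, and $u_v$ is supported on $\mathcal U_j:=\{l\in\mathcal U\mid p_l>\gamma_j\}$. Moreover,*

$$\sum_{l\in\mathcal U_j}\tau_{l\gamma}u_l=0\qquad\text{for all }\gamma\le\gamma_j.\tag{10}$$

*In particular, $X_q$ has at most one element.*

**Proof.** Let $j=1$. By definition, $u_v$ is supported on $\mathcal U$. For $l\in\mathcal U$, row $l$ of $J$ has no off-diagonal entries, so (6) reads $\sum_{l\in\mathcal U}J_{ll}u_l^2=0$. Each $l\in\mathcal U$ has $u_l\ne0$ for some pair of solutions. Thus $J_{ll}=0$, and row $l$ vanishes. Since $J+J^{\mathrm T}$ is positive semidefinite with a zero in diagonal position $l$, column $l$ of $J$ vanishes too. Hence $Ju_v=0$, and (5) gives $u_\pi=0$ and $u_d=0$.

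For $l\in\mathcal U$, the left side of (7) is therefore $t^*_l+s\nabla_\rho t_l\,\rho'+o(s)$ for every $y$. As $\psi_l$ is not constant, $p_l>1$, and these two terms are the only ones in (7) with $\gamma\le1$. For $\gamma=0$, equation (10) follows from (3). Next, $\nabla_xf\,u=0$, so $f'$ has the same value at both solutions. Their two variational inequalities show that this value is orthogonal to $u$, which is (10) for $\gamma=1$.

Now let $j\ge2$, and assume the claim for $j-1$. The function $\Phi_j$ is constant on the segment joining two elements of $X_j$. Its integral terms are strictly convex, so $u_l=0$ whenever $p_l=\gamma_j$. Its linear part then gives (10) for $\gamma=\gamma_j$. The equations for smaller $\gamma$ carry over from $j-1$.

The last assertion holds because $\mathcal U_q$ is empty. □

### 3.2. Characterization of Directional Differentiability

Consider sequences with $s_n>0$, $s_n\to0$, and $(\rho_n-\rho^*)/s_n\to\rho'$. Such a sequence is *admissible* if, for every $l\in\mathcal U$, (7) remains valid with $(\rho_n,s_n)$ in place of $(\rho^*+s\rho',s)$. The choice $\rho_n=\rho^*+s_n\rho'$ is admissible. When $\mathcal U$ is empty, every such sequence is admissible.

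Let $E$ be a closed cube centered at the origin, and put

$$f_n(y):=f(\rho_n,x^*+s_ny),\qquad Y_n:=\{y\mid -f_n(y)\in N_{T\cap E}(y)\},\qquad Q_n:=\frac{S(\rho_n)-x^*}{s_n}.$$

The polyhedron $C$ coincides with $x^*+T$ near $x^*$. Hence, for large $n$,

$$Y_n\ne\varnothing,\qquad Q_n\cap E\subseteq Y_n,\qquad Y_n\cap\operatorname{int}E\subseteq Q_n.\tag{11}$$

**Lemma 5 (Cluster Points).** *Let $y_n\in Y_n$ and $y_n\to y$.*

(a) *If $\operatorname{int}E$ contains $y$ or a point of $X_1$, then $y\in X_1$. This part needs neither finite orders nor admissibility.*

(b) *Let the undetermined links have finite order, and let the sequence be admissible. If $\operatorname{int}E$ contains $y$ or a point of $X_q$, then $y\in X_q$.*

**Proof.** For large $n$, every constraint of the polytope $T\cap E$ that is active at $y_n$ is also active at $y$. Every feasible direction at $y$ is then feasible at $y_n$, so

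$$f_n(y_n)^{\mathrm T}(w-y)\ge0\qquad\text{for all }w\in T\cap E.\tag{12}$$

The direction in (12) starts at the limit $y$. For this reason we will need no rate for the convergence of $y_n$.

(a) Taking $w=0$ and passing to the limit gives $(f^*)^{\mathrm T}y\le0$. The reverse inequality holds on $T$, so $y\in K$. For $w\in K\cap E$ we have $(f^*)^{\mathrm T}(w-y)=0$. Dividing (12) by $s_n$ and passing to the limit therefore gives

$$f'(\rho',y)^{\mathrm T}(w-y)\ge0\qquad\text{for all }w\in K\cap E.$$

If $y\in\operatorname{int}E$, this means that $y\in X_1$. Otherwise, take $\bar x\in X_1\cap\operatorname{int}E$. Both $\bar x$ and $y$ solve the displayed monotone problem, and so does every point between them. The points of $[\bar x,y)$ are interior to $E$ and thus belong to $X_1$. Since $X_1$ is closed, $y\in X_1$.

(b) By (a), $y\in X_1$. Suppose that $y\in X_{j-1}$, where $2\le j\le q$. Take $w\in X_{j-1}\cap E$ and put $u:=w-y$. By Lemma 4, only the links in $\mathcal U_{j-1}$ contribute to $f_n(y_n)^{\mathrm T}u$. When (7) is inserted, all terms with exponent below $\gamma_j$ cancel by (10). Thus

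$$0\le f_n(y_n)^{\mathrm T}u=s_n^{\gamma_j}\big(\nabla\Phi_j(y_n)^{\mathrm T}u+o(1)\big).$$

It follows that $\nabla\Phi_j(y)^{\mathrm T}(w-y)\ge0$, so $y$ minimizes $\Phi_j$ over $X_{j-1}\cap E$. If $y\in\operatorname{int}E$, convexity gives $y\in X_j$. If instead $\bar x\in X_q\cap E$, then $\Phi_j(y)\le\Phi_j(\bar x)$, and again $y\in X_j$. Induction completes the proof. □

**Theorem 6 (Characterization of Directional Differentiability, Monotone Case).** *Let Assumption A hold, and let every undetermined link have finite order in the direction $\rho'$. The following statements are equivalent.*

(a) *The mapping $S$ has a directional derivative at $\rho^*$ in the direction $\rho'$.*

(b) *The difference quotients do not blow up.*

(c) *The problem (4) and all the problems (9) have solutions; that is, $X_q\ne\varnothing$.*

*In that case the derivative is the unique element $x'$ of $X_q$, and $Q_n\to x'$ along every admissible sequence.*

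**Proof.** Clearly (a) implies (b).

If (b) holds, there are $s_n\downarrow0$ and $y_n\in Q(s_n)$ converging to some $y$. Choose $E$ with $y$ in its interior. By (11) and Lemma 5(b), $y\in X_q$. This proves (c).

If (c) holds, then $X_q=\{x'\}$ by Lemma 4. Choose $E$ with $x'$ in its interior, and take any admissible sequence. The sets $Y_n$ are eventually nonempty and lie in the compact set $E$. By Lemma 5(b), their only cluster point is $x'$, so $Y_n\to x'$. For large $n$, (11) now gives

$$Q_n\cap E=Y_n\subseteq\operatorname{int}E.$$

The convex set $Q_n$ meets the interior of $E$ and misses its boundary, so it lies in $E$. Hence $Q_n=Y_n\to x'$, which proves (a) and the final assertion. □

If (4) has a unique solution, then $\mathcal U$ is empty, the assumption on orders is vacuous, and we recover the classical conclusion. In general, the links outside $\mathcal U$ may have nonseparable and asymmetric costs. Those costs and the demand function need only be $C^1$.

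### 3.3. The BPR Model

We next give a condition that excludes blow-up.

**Assumption B (Positive Costs, Congested Used Links).** (i) *Every unused link has $t^*_l>0$.* (ii) *If $w^{\mathrm T}Jw=0$, then $w_l=(Jw)_l=0$ for every used link $l$.*

For separable nondecreasing costs, (ii) says only that the used links have positive slopes.

**Lemma 7 (Uniqueness and a Linear Bound).** *Let Assumptions A and B hold.*

(a) *If $x'\in X_1(\rho')$ has $v'_l=0$ on all unused links, then $X_1(\rho')=\{x'\}$. In particular, $X_1(0)=\{0\}$.*

(b) *There is a constant $L$ such that, for $\rho$ near $\rho^*$, the set $S(\rho)$ is nonempty and $\|x-x^*\|\le L\|\rho-\rho^*\|$ for all $x\in S(\rho)$.*

**Proof.** (a) Let $x'+u\in X_1(\rho')$. By (6) and Assumption B(ii), $u_l=(Ju_v)_l=0$ on the used links. A route with positive flow contains only used links, so (5) gives $u_\pi=0$ and $u_d=0$. By (3), $(t^*)^{\mathrm T}u_v=0$, and $u_l\ge0$ on the unused links. These links have positive costs, so $u_v=0$.

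(b) This is a standard consequence of $X_1(0)=\{0\}$ (compare King and Rockafellar 1992), and it also follows from Theorem 6 with $\rho'=0$ and $\mathcal U=\varnothing$. Taking $\rho_n=\rho^*$ there shows that $S(\rho^*)=\{x^*\}$. If the claim were false, it would fail with $L=n$ at some $\rho_n$ satisfying $0<\|\rho_n-\rho^*\|\le n^{-2}$. With $s_n:=n\|\rho_n-\rho^*\|$, this contradicts $Q_n\to0$. □

**Theorem 8 (Directional Differentiability, BPR Case).** *Let all link costs have the form (8) with $a_l(\rho^*)>0$, and let the demands satisfy Assumption A.*

(a) *The equilibrium link flows, demands, and OD costs have a directional derivative in every direction. It is the unique element of $X_q$.*

(b) *If the functions $a_l$ are affine and the exponents have a common value $\beta$, the derivative is the unique solution of*

$$\underset{x'\in X_1(\rho')}{\text{minimize}}\quad\sum_{l:\ v^*_l=0}b_l(\rho^*)\,(v'_l)^{\beta+1}.\tag{13}$$

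(c) *If $a_l$ is constant for every unused link, then $S$ is semidifferentiable: $Q_n$ converges to the derivative whenever $s_n\downarrow0$ and $(\rho_n-\rho^*)/s_n\to\rho'$.*

**Proof.** Assumptions A and B hold, and all links have finite order by Proposition 3. Lemma 7(b) excludes blow-up, so Theorem 6 gives (a).

By (6), every undetermined link is unused. In case (b), either $X_1$ is a singleton or $q=2$. In the latter case, the objective of (13) differs on $X_1$ from $(\beta+1)\Phi_2$ by a constant.

In case (c), $t_l(\rho_n,s_ny)=a_l+s_n^{\beta_l}b_l(\rho_n)y^{\beta_l}$ for $l\in\mathcal U$. Every sequence of the stated kind is therefore admissible. □

Thus, when the parameters are additive tolls, capacities, and demands in a quartic BPR model, one additional convex program completes the usual sensitivity analysis.

### 3.4. Nonseparable and Nonmonotone Models

We now drop Assumption A and separability, and weaken strong regularity to a Hölder estimate (compare Frankowska and Quincampoix 2012).

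**Definition 9 (Regularity of Order $p$).** Let $p\ge1$ be an integer. Problem (2) is *regular of order $p$* if there are a neighbourhood $U$ of $x^*$, a constant $\kappa$, and, for each $\rho$ near $\rho^*$, a point $x(\rho)\in S(\rho)$ such that

$$\|x-x(\rho)\|^p\le\kappa\|z\|\qquad\text{whenever }x\in U\text{ and }z\in f(\rho,x)+N_C(x).\tag{14}$$

Taking $x=x^*$ gives $\|x(\rho)-x^*\|^p=O(\|\rho-\rho^*\|)$. Taking $z=0$ shows that $U$ contains no other equilibrium.

**Proposition 10 (Sufficient Conditions for Regularity).**

(a) *Strong regularity implies regularity of order one.*

(b) *Let $U$ be a closed ball about $x^*$. If $f$ is analytic near $\{\rho^*\}\times U$ and $S(\rho)\cap U$ is a singleton for all $\rho$ near $\rho^*$, then (2) is regular of some order.*

(c) *Let Assumption A hold. Suppose that, for some $\alpha>0$, all $\rho$ near $\rho^*$, and all nonnegative $v,\tilde v$ near $v^*$,*

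$$\big(t(\rho,v)-t(\rho,\tilde v)\big)^{\mathrm T}(v-\tilde v)\ge\alpha\|v-\tilde v\|^{p+1}.$$

*Then (2) is regular of order $p$.*

**Proof.** (a) By Robinson (1980, Theorem 2.1), the inclusion in (14) has a locally unique solution that is Lipschitz in $(\rho,z)$ near $(\rho^*,0)$. This gives (14) for small $z$. For the remaining $z$, take $U$ bounded and increase $\kappa$.

(b) Restrict $\rho$ to a small closed ball. The solution $x(\rho)\in U$ has a compact subanalytic graph, so it is continuous. Put $R(\rho,x):=\|x-\operatorname{proj}_C(x-f(\rho,x))\|$. On $U$, this function vanishes only at $x=x(\rho)$.

The Łojasiewicz inequality states that if $\varphi_1,\varphi_2$ are continuous subanalytic functions on a compact subanalytic set and $\varphi_2^{-1}(0)\subseteq\varphi_1^{-1}(0)$, then $|\varphi_1|^p\le\kappa|\varphi_2|$ for some integer $p$ and some $\kappa$ (Bierstone and Milman 1988, Theorem 6.4). Hence $\|x-x(\rho)\|^p\le\kappa R(\rho,x)$. The inclusion in (14) means that $x=\operatorname{proj}_C(x-f(\rho,x)+z)$, and so $R(\rho,x)\le\|z\|$.

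(c) Let $U$ be a small closed ball about $x^*$ on which $d>0$. Consider two pairs $(x,z)$ satisfying the inclusion in (14) for the same $\rho$, and denote their differences by $\Delta$. For each pair, $\pi+z_d$ is the vector of least route costs under the link costs $t(\rho,v)-z_v$, and $d=g(\rho,\pi)+z_\pi$. Together with monotonicity, this gives a constant $c$ such that

$$\|\Delta x\|\le c(\|\Delta v\|+\|\Delta z\|),\qquad \alpha\|\Delta v\|^{p+1}\le\|\Delta z\|\,\|\Delta x\|.$$

If $\|\Delta v\|\le\|\Delta z\|$, then $\|\Delta x\|\le2c\|\Delta z\|$. Otherwise, $\|\Delta x\|\le2c\|\Delta v\|$ and $\alpha\|\Delta v\|^p\le2c\|\Delta z\|$. Since $U$ is bounded, both cases yield $\|\Delta x\|^p\le\kappa\|\Delta z\|$.

It remains to find an equilibrium in $U$. At $\rho^*$, the problem over $C\cap U$ has a convex solution set whose only point interior to $U$ is $x^*$, by the estimate just proved. This set is therefore $\{x^*\}$. By compactness, the solutions over $C\cap U$ tend to $x^*$ as $\rho\to\rho^*$. They are eventually interior to $U$, and then belong to $S(\rho)$. □

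For $C^p$ data, let $f^{[p]}(s,y)$ be the Taylor polynomial of $f$ of degree $p$ at $(\rho^*,x^*)$, evaluated at $(\rho^*+s\rho',x^*+sy)$. Define

$$A_p:=\{(s,y,w)\mid s>0,\ s^pw\in f^{[p]}(s,y)+N_T(y)\},\qquad \Omega_p:=\{x'\mid(0,x',0)\in\operatorname{cl}A_p\}.$$

These sets depend on $t$ and $g$ only through their derivatives of order at most $p$ at the reference point.

**Theorem 11 (Characterization of Directional Differentiability, General Case).** *Let (2) be regular of order $p$, and let $t$ and $g$ be $C^p$. For each $\rho'$, the following statements are equivalent.*

(a) *The mapping $x(\cdot)$ has a directional derivative at $\rho^*$ in the direction $\rho'$.*

(b) $\liminf_{s\downarrow0}\|x(\rho^*+s\rho')-x^*\|/s<\infty$.

(c) $\Omega_p\ne\varnothing$.

*In that case the derivative is the only element of $\Omega_p$. The statements hold in every direction if $p=1$, or if Assumptions A and B hold.*

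**Proof.** For bounded $y$ and small $s>0$,

$$N_C(x^*+sy)=N_T(y),\qquad f(\rho^*+s\rho',x^*+sy)=f^{[p]}(s,y)+o(s^p),\tag{15}$$

with a uniform remainder. Every cluster point of the difference quotients thus lies in $\Omega_p$. Hence (a) implies (b), and (b) implies (c).

Let $x'\in\Omega_p$. The set $A_p$ is semialgebraic, because the graph of $N_T$ is a finite union of polyhedra. By the curve selection lemma, a point in the closure of a semialgebraic set is the initial point of a continuous curve that otherwise lies in the set (Bochnak et al. 1998, Theorem 2.5.5). Take such a curve starting at $(0,x',0)$.

Its first coordinate is positive after the start, so every initial arc attains all sufficiently small positive values. Taking the first point of the curve with first coordinate $s$, we obtain $(s,y_s,w_s)\in A_p$ for all small $s>0$, with $y_s\to x'$ and $w_s\to0$. By (15), the point $x^*+sy_s$ satisfies the inclusion in (14) at $\rho^*+s\rho'$ with $z=o(s^p)$. Consequently,

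$$x(\rho^*+s\rho')=x^*+sy_s+o(s)=x^*+sx'+o(s).$$

This proves (a) and the uniqueness of $x'$. The last assertion follows from the bound after Definition 9 and from Lemma 7(b), respectively. □

The classical existence result under strong regularity is the case $p=1$. For analytic data, Proposition 10(b) reduces the hypothesis of the theorem to local existence and uniqueness of the equilibrium.

## 4. Differentiability of Degenerate Equilibria

### 4.1. Existence of the Gradient

We call $S$ *differentiable* at $\rho^*$ if it is nonempty nearby and there is a matrix $D$ such that $x=x^*+D(\rho-\rho^*)+o(\|\rho-\rho^*\|)$, uniformly over $x\in S(\rho)$.

Choose $h^*$ with maximal support among the route flows generating $(v^*,d^*)$. The subspace $K\cap(-K)$ consists of the vectors $(\Lambda h',\Gamma^{\mathrm T}h',\pi')$ with $h'$ vanishing off that support. Indeed, if $h'$ and $h''$ obey the sign restrictions of §2.1 and generate opposite vectors, then $h^*+\varepsilon(h'+h'')$ is a route flow generating $(v^*,d^*)$ for small $\varepsilon>0$. Both must therefore vanish off the support. The converse is immediate.

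Statement (c) below is thus the criterion of Kyparisis (1990) and Patriksson (2004, Theorem 10). We show that it remains valid without strong regularity, and that it reduces to linear equations. No separability or higher smoothness is needed.

**Theorem 12 (Characterization of Differentiability).** *Under Assumptions A and B, and in particular in the setting of Theorem 8, the following statements are equivalent.*

(a) *The mapping $S$ is differentiable at $\rho^*$.*

(b) *Its $m$ two-sided partial derivatives exist at $\rho^*$.*

(c) *For every $\rho'$, the problem (4) has a solution in $K\cap(-K)$.*

(d) *For each unit vector $e_i$, $i=1,\dots,m$, the linear system $x^i\in K\cap(-K)$, $f'(e_i,x^i)\in K^\perp$ has a solution.*

*The vectors $x^i$ are then unique and form the columns of $D$.*

**Proof.** Let $K^+:=\{z\mid z^{\mathrm T}w\ge0\text{ for all }w\in K\}$. Since $K$ is a convex cone, $x'\in X_1(\rho')$ means that $K\ni x'\perp f'(\rho',x')\in K^+$. Hence $x^i$ solves the system in (d) exactly when

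$$x^i\in X_1(e_i)\quad\text{and}\quad -x^i\in X_1(-e_i).\tag{16}$$

Clearly (a) implies (b). By (11) and Lemma 5(a), two-sided partial derivatives satisfy (16), so (b) implies (d).

Assume (d), and let $D$ have the columns $x^i$. By linearity, $D\rho'\in X_1(\rho')\cap(-K)$ for every $\rho'$, which gives (c). By (3), the flow components of $D\rho'$ vanish on the unused links. Lemma 7(a) shows that $X_1(\rho')=\{D\rho'\}$, so $\mathcal U$ is empty. Given any $\rho_n\to\rho^*$ with $\rho_n\ne\rho^*$, put $s_n:=\|\rho_n-\rho^*\|$. Along each subsequence with $(\rho_n-\rho^*)/s_n\to\rho'$, Theorem 6 gives $Q_n\to D\rho'$. This proves (a).

Finally, assume (c). Take $x^\pm\in X_1(\pm e_i)\cap(-K)$ and put $u:=x^++x^-$. Then $u\in K\cap(-K)$ and

$$f'(0,u)=f'(e_i,x^+)+f'(-e_i,x^-)\in K^+.$$

Every element of $K^+$ is orthogonal to $K\cap(-K)$, so $u\in X_1(0)=\{0\}$. Thus $x^+$ satisfies (16), and (d) holds. □

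### 4.2. Continuity of the Gradient

We turn to the question of Cominetti et al. (2024). The next lemma takes the place of a lower bound on the slopes. It is a form of the sign argument behind Stewart's (1989) bound on scaled projections.

**Lemma 13 (A Sign Bound).** *For every subspace $V$ of $\mathbb R^n$ there is a constant $\kappa_V$ such that $\|a\|\le\kappa_V\operatorname{dist}(a,V)$ whenever $a$ has the same sign vector in $\{-,0,+\}^n$ as some element of $V^\perp$.*

**Proof.** For each of the finitely many sign vectors occurring in $V^\perp$, fix a representative $b\in V^\perp$ whose nonzero entries have modulus at least one. If $a$ has that sign vector, then $\|a\|\le\|a\|_1\le b^{\mathrm T}a\le\|b\|\operatorname{dist}(a,V)$. □

**Theorem 14 (Continuous Differentiability).** *Let the link costs be separable, independent of $\rho$, and $C^1$ on $[0,\infty)$, with positive slopes on $(0,\infty)$. Let the demand $g(\rho)\ge0$ be inelastic and $C^1$ on an open set $O\subseteq\mathbb R^m$. If the set of least-cost routes at equilibrium is the same for all $\rho\in O$, then the equilibrium link flow $v(\rho)$ is $C^1$ on $O$.*

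**Proof.** The costs are strictly increasing, so $v(\rho)$ is unique. Let $W$ be the space of pairs $(\Lambda h,\Gamma^{\mathrm T}h)$, where $h$ has arbitrary signs and is supported on the least-cost routes. Put $W_0:=\{u\mid(u,0)\in W\}$. Then

$$(v(\rho),g(\rho))\in W,\qquad t(v(\rho))\in W_0^\perp\qquad(\rho\in O).\tag{17}$$

Let $\Delta$ denote differences between two parameters $\rho,\tilde\rho\in O$. The vectors $\Delta v$ and $\Delta t$ have the same sign vector. Also, $\operatorname{dist}(\Delta v,W_0)\le c\|\Delta g\|$ for a constant $c$, because the linear map $(u,\delta)\mapsto\operatorname{proj}_{W_0^\perp}u$ on $W$ vanishes when $\delta=0$. By Lemma 13, $v$ is locally Lipschitz.

Fix $\rho^*\in O$. We show that $v$ is strictly differentiable there, meaning that $\Delta v=D(\rho-\tilde\rho)+o(\|\rho-\tilde\rho\|)$ for some matrix $D$ as $\rho,\tilde\rho\to\rho^*$. This suffices, since a mapping that is strictly differentiable throughout an open set is $C^1$ (Rockafellar and Wets 1998, Corollary 9.19).

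Let $\mathcal Z:=\{l\mid J_{ll}=0\}$; these links are unused at $\rho^*$. Write $a^{\mathcal Z}$ for the vector $a$ with its entries outside $\mathcal Z$ set to zero. Let $V:=\{u\in W_0\mid u=u^{\mathcal Z}\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Then

$$\Pi (v^{\mathcal Z})=(\Pi v)^{\mathcal Z},\qquad v=\Pi v+(I-\Pi)v^{\mathcal Z}.\tag{18}$$

*Step 1: $\Pi v$ is strictly differentiable at $\rho^*$.* Take pairs of distinct parameters tending to $\rho^*$. By the Lipschitz property, $(\rho-\tilde\rho,\Delta v)/\|\rho-\tilde\rho\|$ converges along a subsequence to some $(\rho',u)$. By (17) and the mean value theorem,

$$(u,\nabla g\,\rho')\in W,\qquad Ju\in W_0^\perp.$$

Every unit vector $\rho'$ arises in this way, so this linear system is solvable for all $\rho'$. Two solutions differ by some $w\in W_0$ with $w^{\mathrm T}Jw=0$, and hence by an element of $V$. Therefore $\Pi u$ is a linear function of $\rho'$, which proves the claim. By (18), $\Pi(v^{\mathcal Z})$ is strictly differentiable as well.

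*Step 2: the derivative of $\Pi(v^{\mathcal Z})$ at $\rho^*$ is zero.* For each $l\in\mathcal Z$ whose flow is not identically zero on $O$, choose $\rho^l\in O$ with $v_l(\rho^l)>0$. Let $b$ be the sum of the vectors $(t(v(\rho^l))-t^*)^{\mathcal Z}$. Then $b\ge0$, $b_l>0$ for each of these links, and $b\in V^\perp$ by (17). Hence, for a constant $c'>0$,

$$\|v^{\mathcal Z}(\rho)\|\le c'\,b^{\mathrm T}v^{\mathcal Z}(\rho)=c'\,b^{\mathrm T}\Pi\big(v^{\mathcal Z}(\rho)\big).$$

The right side is differentiable at $\rho^*$ and attains its minimum value, zero, there. As $O$ is open, it is $o(\|\rho-\rho^*\|)$. The same is then true of $v^{\mathcal Z}$, and the claim follows.

*Step 3: conclusion.* The vector $\Delta v^{\mathcal Z}$ has the same sign vector as $\Delta t^{\mathcal Z}\in V^\perp$. Lemma 13 and the first two steps give

$$\|\Delta v^{\mathcal Z}\|\le\kappa_V\|\Pi(\Delta v^{\mathcal Z})\|=o(\|\rho-\tilde\rho\|).$$

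By (18) and Step 1, $v$ is strictly differentiable at $\rho^*$. □

With $m=1$, this answers the question affirmatively at every interior point of the demand curve. Example 16(c) shows that the answer is negative at an endpoint.

## 5. Illustrative Examples

All demands below are inelastic, and $\rho^*=0$.

**Example 15 (The Linearized Problem Does Not Decide Existence).** Two parallel links carry a demand of 2, with

$$t_1=2+(v_1-1)^3+\rho^k,\qquad t_2=2+(v_2-1)^3.$$

Take $\rho'=1$. For both $k=2$ and $k=3$, the flow changes in $X_1$ form the line $v'_1+v'_2=0$. For $k=2$, the objective $\Phi_2=v'_1$ is unbounded below on this line, so the quotients blow up. For $k=3$, problem (9) gives $v'_1=-2^{-1/3}$. Both conclusions agree with the exact solution $v_1=1-(\rho^k/2)^{1/3}$.

**Example 16 (Sharpness of the Assumptions).** Three parallel links carry a demand of $1+\rho_1$. For an integer $p\ge2$ and a function $a$ with $a(0)=0$, let

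$$t_0=1+v_0^p,\qquad t_1=2+a(\rho)+v_1^p,\qquad t_2=2+v_2^p.$$

Then $v^*=(1,0,0)$, and all three links cost 2. For $a\in C^1$ the model is regular of order $p$ by Proposition 10(c), since $(\xi^p-\eta^p)(\xi-\eta)\ge|\xi-\eta|^{p+1}$ for $\xi,\eta\ge0$.

(a) *Lipschitz continuity can fail.* Let $a(\rho)=\rho_2$ be a toll. In the direction $(1,0)$, problem (4) allows every $v'=(0,y,1-y)$ with $0\le y\le1$, and (13) selects $y=1/2$. In the direction $(1,\varepsilon)$ with $\varepsilon>0$, it forces $v'=(0,0,1)$. The derivative exists in every direction but is discontinuous in the direction. The equilibrium is therefore neither locally Lipschitz nor semidifferentiable.

(b) *All $p$ derivatives are needed.* Let $a=\alpha\rho_1^p$ with $|\alpha|<1$. In the direction $\rho'_1=1$, Theorem 6 gives $v'=(0,y,1-y)$, where $\alpha+y^p=(1-y)^p$. The root $y$ is strictly decreasing in $\alpha$.

Now take $a=\frac12\rho_1^p\sin\log|\rho_1|$, which is $C^{p-1}$ with a Lipschitz derivative of order $p-1$. Along two sequences $\rho_1\downarrow0$, this model coincides with the models for $\alpha=\frac12$ and $\alpha=-\frac12$. Its quotients are bounded by Lemma 7, but have two different cluster points. Thus $C^p$ cannot be replaced by $C^{p-1,1}$ in Theorem 11, nor in Theorem 8 when $\beta_l=p$.

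(c) *Finite order is needed, even for $C^\infty$ costs.* Keep $t_0$, and let

$$t_1=2+e^{-1/v_1},\qquad t_2=2+e^{-1/\chi(v_2)},\qquad \chi(\xi):=\xi(2+\sin\log\xi),$$

with both costs equal to 2 at zero flow. They are $C^\infty$ and have positive slopes on $(0,\infty)$. For small $\rho_1>0$, all three links carry flow, $v_1=\chi(v_2)$, and $v_0=1+o(\rho_1)$. Hence

$$v_2/\rho_1=(1+o(1))/(3+\sin\log v_2).$$

Since $v_2$ tends continuously to zero, this quotient is bounded and has no limit. All three routes have least cost for every small $\rho_1\ge0$, so the openness of $O$ in Theorem 14 is also needed.

**Example 17 (A Derivative That Is Not Piecewise Linear).** Consider the network in Table 1, with demands $1+\rho_1$ for the OD pair $(1,3)$ and $1+\rho_2$ for $(2,3)$. At $\rho^*$, every route has least cost.

**Table 1. Network Data and Solutions of the Linearized Problem**

| Link | Cost | $v^*_l$ | $v'_l$ |
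|---|---|---|---|
| 1: (1,3) | $3+v^4$ | 1 | $0$ |
| 2: (1,3) | $4+v^4$ | 0 | $\rho'_1-y$ |
| 3: (1,2) | $2+v^4$ | 0 | $y$ |
| 4: (2,3) | $1+v^4$ | 1 | $0$ |
| 5: (2,3) | $2+v^4$ | 0 | $\rho'_2+y$ |

For $\rho'_1>\rho'_2>0$, the solutions of (4) are given by the last column, with $0\le y\le\rho'_1$. Problem (13) selects the root of

$$(\rho'_1-y)^4=y^4+(\rho'_2+y)^4.$$

If $y$ were linear in $\rho'$ on an open set, this equation would be a polynomial identity on $\mathbb R^2$. The linear form $\rho'_1-y$ vanishes at some $\rho'\ne0$. The identity would force $y=0$ and $\rho'_2+y=0$ there, giving $\rho'=0$, a contradiction. The piecewise linearity that holds under strong regularity is therefore lost, even under demand perturbations alone.

## 6. Conclusions and Further Research

For monotone models with positive demands whose undetermined links have separable costs of finite order, a finite sequence of flow problems decides whether the directional derivative exists and computes it. For the BPR model of Theorem 8 the derivative always exists, and Theorem 12 reduces the existence of the gradient to linear equations.

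Two questions remain open. When undetermined links interact, Theorem 11 characterizes the derivative through Taylor polynomials, but we have no sequence of convex programs that computes it. In addition, Example 16(a) shows that link flows need not be locally Lipschitz in the tolls. Bilevel methods that rely on Clarke subgradients of the flows need a separate justification at such points, and it would be useful to know whether convergent descent methods can be built directly on (13).
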